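# Towards Reusable Coresets: The Data Cost of Non-convex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Coreset methods for deep learning keep reselecting their subset, because a non-convex model can overfit a fixed one. For general smooth losses, the standard guarantees for a fixed subset need a size that is proportional to the number of parameters or exponential in the training time. We show that the size is governed by the *expansion* $\mathcal H$ of the training run, its total logarithmic growth of volume. For small steps, $\mathcal H$ is at most the accumulated trace of the negative part of the Hessian.

For losses with Lipschitz Hessians, gradient descent on one random subset of $k$ examples has gradient error $\tilde O\big(\sqrt{(1+\mathcal H)/k}+\kappa(1+\mathcal H)/k\big)$ at every iterate, where $\kappa$ is quadratic in the training time. A similar bound, with no dependence on the dimension, holds for multi-epoch SGD. Both allow arbitrary step sizes and chaotic trajectories, and $\mathcal H$ is computed from the subset alone. This gives a rigorous rule for when to update a coreset. We also show that a full-data run can be reproduced from a random subset whose size does not depend on $\mathcal H$, together with $\tilde O(1+\mathcal H)$ bits. Lower bounds show that the leading error term and the number of bits are optimal up to logarithms, and that every selection rule needs $\tilde\Omega(\mathcal H)$ examples in the worst case.

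## 1. Introduction

A coreset is useful as long as its gradient stays close to the gradient of the full data. For several convex models this can be arranged once, before training (Mirzasoleiman et al., 2020). For non-convex models, Yang et al. (2023) argue that the coreset must be replaced repeatedly. Their method, CREST, fits a quadratic model of the loss and reselects when that model fails. Its checking interval is set heuristically from the Hessian diagonal. This leaves a basic question open: *how long can one subset be trained on, and what property of the loss uses it up?*

The difficulty is that the iterates depend on the subset, so its gradient is biased at exactly the points where it is used. There are two standard ways to control this bias. Uniform convergence covers all parameters at once and, for general losses, pays for the dimension $d$. Stability follows the effect of a single example, which can grow exponentially if even one direction has negative curvature. Neither distinguishes one unstable direction from a million.

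We show that this distinction decides the answer, and make the following contributions.

**A fixed subset lasts until the run has expanded enough.** We bound the gradient error and the loss gap by the expansion of the run (Theorem 4.1). The required subset size is linear in the expansion, where stability bounds are exponential in the accumulated negative curvature. The result covers gradient descent (GD) and every mini-batch schedule fixed in advance.

**A rule for updating the coreset.** The bound holds at all times simultaneously and uses only the Hessians of the examples being trained on. Reselecting when a budget of expansion or time is spent therefore guarantees convergence, with no assumption on the bias (Corollary 4.2).

**Reproducing full-data training.** Every iterate of a non-convex full-data run can be recovered from a random subset and a short hint (Theorem 4.3). The expansion affects only the length of the hint.

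Finally, we prove that the dependence on the expansion cannot be removed, even by a selection rule that knows the whole dataset (Theorem 5.1).

## 2. Related Work

Gradient-matching coresets were developed by Mirzasoleiman et al. (2020) and Killamsetty et al. (2021). Huang et al. (2021) and Yang et al. (2023) rebuild the coreset whenever the iterate leaves a local region. Hanneke et al. (2025) give sharp selection bounds for empirical risk minimizers. Our subsets are uniformly random, a baseline that is hard to beat once selection time is counted (Liu & Han, 2026), and the iterate may travel arbitrarily far.

A second line of work bounds the error of a reused sample. Uniform convergence of gradients depends on the dimension (Mei et al., 2018) or on a structured model class (Foster et al., 2018). Stability bounds for general non-convex losses grow exponentially in the summed step sizes (Hardt et al., 2016). They are polynomial when *every* negative eigenvalue is small (Richards & Rabbat, 2021; Richards & Kuzborskij, 2021), which is essentially the case $\mathcal H=0$ here.

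Other bounds also use the trajectory. They pay for sensitivity to added noise (Neu et al., 2021), for the full Hessian trace and a random initialization (Clerico et al., 2025), or for the number of strongly convex pieces (Park et al., 2022). Bounds through fractal or Lyapunov-type dimensions (Camuto et al., 2021; Tuci et al., 2026) are close to ours in spirit. They concern an attractor, and typically leave its statistical dependence on the data as a separate term. Our proof bounds the dependence of the trajectory on the data directly.

The proof builds on three known ideas. In control theory, the number of bits needed to track an unstable system is its logarithmic volume growth (Nair & Evans, 2004; Tatikonda & Mitter, 2004; Matveev & Pogromsky, 2016). In adaptive data analysis, a short transcript permits a union bound (Dwork et al., 2015). Sharp stability bounds treat the sample one block at a time (Feldman & Vondrák, 2019). To our knowledge, their combination and the resulting bounds are new.

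## 3. Problem Formulation and Background

Let $\mathcal L_1,\dots,\mathcal L_n:\mathbb R^d\to\mathbb R$ be the losses of the examples, and let $\mathcal L$ be their average. Norms are Euclidean or operator norms. The letters $C$ and $c$ denote positive absolute constants.

**Assumption 3.1.** There are $\sigma,L,\rho>0$ such that, for all $i,w,w'$,
$$
\|\nabla\mathcal L_i(w)-\nabla\mathcal L(w)\|\le\sigma,\qquad
\|\nabla^2\mathcal L_i(w)\|\le L,\qquad
\|\nabla^2\mathcal L_i(w)-\nabla^2\mathcal L_i(w')\|\le\rho\|w-w'\|.
$$

We make this assumption throughout. A *random subset* $S=(z_1,\dots,z_k)$ consists of $k\ge2$ independent uniform indices, and $\mathcal L_S=\frac1k\sum_j\mathcal L_{z_j}$. Training on $S$ means
$$
w_{t+1}=w_t-\sum_{j=1}^k a_{t,j}\nabla\mathcal L_{z_j}(w_t),\qquad t=0,\dots,T-1. \tag{1}
$$
The initialization $w_0$ and the coefficients $a_{t,j}\ge0$ are fixed independently of $S$. If they are random, we condition on them. Define
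$$
\eta_t=\sum_j a_{t,j},\qquad \tau=k\max_j\sum_t a_{t,j},\qquad \kappa=L\tau+\rho\sigma\tau^2 .
$$
Here $\eta_t$ is the step size and $\tau>0$ is the *training time*. We always have $\sum_t\eta_t\le\tau$. Equality holds for GD, where $a_{t,j}=\eta_t/k$. It also holds for SGD over whole epochs, with equal batch sizes and one step size per epoch.

Our goal is to bound the gradient error $\|\nabla\mathcal L_S(w_t)-\nabla\mathcal L(w_t)\|$ along the run (1). The number $n$ never enters the upper bounds. One may therefore also read $\mathcal L$ as a population loss and Theorem 4.1 as a generalization bound.

## 4. Reusable Coresets for Non-convex Models

**Challenges.** There are three obstacles.

**(C1)** Changing one example can send the run to a different part of the landscape. The run on $S$ therefore cannot be compared with a single reference trajectory.

**(C2)** The unstable directions rotate and depend on $S$. Naming even one of them takes about $d$ numbers.

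**(C3)** A quadratic model of the loss is accurate only very near the point where it is built.

We address (C1) by comparing the run with a small *family* of trajectories, produced by a decoder from short messages. For (C2), the decoder computes the unstable directions from its own quadratic model, so a message supplies only coordinates along them. For (C3), we hide just one block of $S$ from the decoder, small enough that the decoder stays close to the run.

### 4.1 Measuring the Expansion of Training

For a matrix $A$ with singular values $s_1\ge\dots\ge s_d$, let $h(A)=\sum_l\log\max\{1,s_l\}$. This is the logarithm of the largest factor by which $A$ enlarges a volume of any dimension. The Jacobian of step $t$ and the *expansion* up to time $t$ are
$$
J_t=I-\sum_j a_{t,j}\nabla^2\mathcal L_{z_j}(w_t),\qquad
\mathcal H_t=\sum_{s<t}h\!\left(\frac{J_s}{1+\eta_s/\tau}\right). \tag{2}
$$
Suppose $\eta_s\le2/L$, and let $-\mu_{s,1},-\mu_{s,2},\dots$ be the negative eigenvalues of the Hessian of the batch loss at step $s$. Then
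$$
\mathcal H_t\le\sum_{s<t}\eta_s\sum_l\,(\mu_{s,l}-1/\tau)_+ . \tag{3}
$$
Positive curvature contributes nothing, and neither does negative curvature weaker than $1/\tau$. For larger steps, eigenvalues above $2/\eta_s$ can contribute too.

**Remark.** Suppose $\mathcal L_i(w)=\ell_i(f(x_i;w))$ with $\ell_i$ convex. The batch Hessian is a positive semidefinite matrix plus $Q_s$, the batch average of $\ell_i'\,\nabla^2f(x_i;w_s)$. Since $(\mu-1/\tau)_+\le\tau\mu^2/4$, Eq. (3) gives
$$
\mathcal H_T\le\frac\tau4\sum_s\eta_s\|Q_s\|_F^2 .
$$
Learned examples have $\ell_i'\approx0$ and add almost nothing to $Q_s$. This is consistent with the finding of Yang et al. (2023) that updates matter most early in training.

As an example, take a two-layer network with logistic loss, unit-norm inputs, fixed unit-norm output weights, and an activation with three bounded derivatives. Then $\sigma$, $L$, $\rho$ and $\|\nabla^2f\|_F$ are all $O(1)$. Hence $\mathcal H_T=O(\tau^2)$ for every width, input dimension and initialization.

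### 4.2 Coresets for GD and (Mini-batch) Stochastic GD

The following is our main result.

**Theorem 4.1.** Let $\delta\in(0,1)$, and train by (1) on a random subset of size $k$. Define $B_t$ and $\varepsilon_t$ by either of the following cases.

**Case 1 (GD).** If $a_{t,j}=\eta_t/k$, let
$$
B_t=(1+\mathcal H_t)\log k+\log\frac{dT}{\delta},\qquad
\varepsilon_t=\sqrt{\frac{B_t}{k}}+\frac{\kappa B_t}{k}.
$$

**Case 2 (Any schedule).** Let
$$
B_t=(1+\mathcal H_t)\log k+\log\frac{T}{\delta},\qquad
\varepsilon_t=\sqrt{\frac{(1+L\tau)B_t}{k}}+\frac{\kappa B_t}{k}.
$$

With probability at least $1-\delta$, for all $t\le T$,
$$
\|\nabla\mathcal L_S(w_t)-\nabla\mathcal L(w_t)\|\le C\sigma\varepsilon_t .
$$
If also $|\mathcal L_i-\mathcal L|\le M$ for all $i$, then on the same event
$$
|\mathcal L_S(w_t)-\mathcal L(w_t)|\le C\left(M\varepsilon_t+\frac{\sigma^2\tau B_t}{k}\right).
$$

The proof is in Appendix A.2. We discuss the two cases in turn.

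**Case 1.** Gradient error $\epsilon$ needs $\tilde O\big((1+\mathcal H_T)(\sigma^2/\epsilon^2+\sigma\kappa/\epsilon)\big)$ examples. The leading term has the form of a uniform convergence bound, with the expansion in place of the dimension. Suppose, for instance, that $\eta_t\le2/L$ and that each Hessian along the run has at most $\nu$ eigenvalues below $-1/\tau$. Then $\mathcal H_T\le\nu L\tau$, however the eigenvectors rotate. The stability bound carries a factor as large as $e^{\Omega(L\tau)}$ already for $\nu=1$.

**Case 2.** The bound holds for every batch size and any number of epochs, and it does not contain $d$ at all. The algorithm is unchanged: no noise is injected, and the step sizes need not decay.

### 4.3 When to Update the Coreset

Theorem 4.1 holds at all times simultaneously, so it can serve as a stopping rule.

> **Algorithm 1: Updating by expansion**
>
> **Require:** $w_0$, subset size $k$, total steps $T$, step budget $T_0\le T$, expansion budget $H>0$.
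>
> Until $T$ steps have been taken in total, repeat:
> 1. Draw a new random subset $S$ of size $k$.
> 2. Run GD on $\mathcal L_S$ with step size $1/L$, accumulating the expansion (2) with $\tau=T_0/L$.
> 3. Discard $S$ after $T_0$ steps, or as soon as its accumulated expansion exceeds $H$.

**Corollary 4.2.** Let $\epsilon>0$, $T\ge2L(\mathcal L(w_0)-\inf\mathcal L)/\epsilon^2$ and $\kappa_0=T_0+\rho\sigma T_0^2/L^2$. Suppose
$$
k\ge C\left(\frac{\sigma^2}{\epsilon^2}+\frac{\sigma\kappa_0}{\epsilon}\right)\left((1+H)\log k+\log\frac{dT}{\delta}\right).
$$
With probability at least $1-\delta$, Algorithm 1 satisfies $\frac1T\sum_{t<T}\|\nabla\mathcal L(w_t)\|^2\le2\epsilon^2$. It draws at most $1+T/T_0+\mathcal H_{\rm tot}/H$ subsets, where $\mathcal H_{\rm tot}$ is the expansion summed over all of them.

The proof is in Appendix A.3. If $T_0=T$ and $H$ bounds the expansion of the run, the algorithm never reselects. A *single* coreset, of size $(1+H)\,\mathrm{poly}(1/\epsilon)$ up to logarithms, then reaches a stationary point of the full non-convex loss at the rate of full-batch GD.

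### 4.4 Reproducing Training on the Full Data

The run on $S$ has accurate gradients, but it can end far from the full-data run. A short hint removes this difference.

**Theorem 4.3.** Let $w_0,\dots,w_T$ be GD on the full loss $\mathcal L$, with step sizes $\eta_t$ and $\tau=\sum_t\eta_t$. Let $\mathcal H$ be its expansion, defined by (2) with $J_t=I-\eta_t\nabla^2\mathcal L(w_t)$. Let $0<r\le1/(240\rho\tau)$, and draw a random subset $S$ of size
$$
k\ge C\tau^2\left(\frac{\sigma^2}{r^2}+L^2\right)\log\frac{2dT}{\delta}.
$$
With probability at least $1-\delta$, there is a hint of $O\big((1+\mathcal H)\log((2+\mathcal H)(1+L\tau))\big)$ bits from which a fixed procedure computes $v_0,\dots,v_T$ with $\max_t\|v_t-w_t\|\le r$. Besides the hint, the procedure uses only $w_0$, $r$, the step sizes, and gradients and Hessians of $\mathcal L_S$.

The proof is in Appendix A.4, where the hint is computed explicitly from the full-data iterates. The term $\tau^2\sigma^2/r^2$ is what uniform sampling already needs for linear losses. Non-convexity adds a number of bits nearly linear in $\mathcal H$.

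## 5. Lower Bounds

The expansion is needed in both theorems, even for short runs with bounded constants.

**Theorem 5.1.** Let $k\ge2$ and $1\le D\le k$ be integers. Each case below holds for some dataset with $\sigma,L,\rho\le2$, trained by GD with step size 1 for $T\le C\log k$ steps.

**Case 1 (Random subsets).** Every run has $\mathcal H_T\le CD\log k$. On a random subset of size $k$, the gradient error at $w_T$ is at least $c\sqrt{D/(k\log k)}$ with probability at least $1/15$.

**Case 2 (Any selection rule).** Every run has $\mathcal H_T\le Ck\log k$. For every probability vector $p$ supported on at most $k$ examples, GD on $\mathcal L_p=\sum_ip_i\mathcal L_i$ ends with $\|\nabla\mathcal L_p(w_T)-\nabla\mathcal L(w_T)\|\ge c$.

**Case 3 (Hints).** Fix any procedure that receives a random subset of size $k$ and a hint of $D-1$ bits. There is a dataset whose full-data run has $\mathcal H_T\le CD\log k$, and on which the procedure misses $w_T$ by more than 1 with probability at least $1/4$.

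The proof is in Appendix A.5. Case 1 matches the leading term of Theorem 4.1 up to logarithms, and Case 3 matches the hint length of Theorem 4.3. In all three cases $\kappa=O(\log^2k)$. Case 2 therefore shows that, for such runs and at constant accuracy, the best weighted selection beats uniform sampling by at most logarithmic factors in the worst case.

**Limitations.** We do not know whether the term $\kappa B_t/k$, or the factor $1+L\tau$ for SGD, is optimal. Assumption 3.1 excludes ReLU activations. Our results concern the reuse of a fixed subset, and do not improve the worst-case gradient complexity of methods that draw fresh batches. Computing (2) requires spectral information about the Hessian, and we have not measured it on practical networks.

## 6. Conclusion

We identified a quantity that controls how long a subset can stand in for the full data in non-convex training: the total growth of volume along the run. It gives bounds for GD and multi-epoch SGD that are polynomial in the training time and at most logarithmic in the dimension. It also gives a provable rule for updating coresets and a compact description of full-data training. The leading dependence on this quantity is optimal up to logarithms.

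## A. Appendix: Proofs

We use two concentration inequalities. Let $X_1,\dots,X_m$ be independent and centered, with $\|X_j\|\le b$, and let $\beta>0$.

- For vectors, $\|\sum_jX_j\|\le b\sqrt{2m\beta}$ except with probability $2e^{-\beta}$ (Pinelis, 1994).
- For symmetric $d\times d$ matrices, $\|\sum_jX_j\|\le b\sqrt{8m\beta}$ except with probability $2de^{-\beta}$ (Tropp, 2012).

We also use two properties of $h$. We have $e^{h(A)}=\max_{0\le q\le d}s_1\cdots s_q$, and $s_1\cdots s_q$ is the norm of the $q$-th exterior power of $A$. Hence
$$
h(AB)\le h(A)+h(B). \tag{4}
$$
Next, suppose $\|K-J\|\le\theta$ and $\gamma\ge0$. Then $s_l(K)\le s_l(J)+\theta$ for every $l$. Since $\frac{s+\theta}{1+\gamma+\theta}\le\max\{1,\frac s{1+\gamma}\}$, we get
$$
h\!\left(\frac K{1+\gamma+\theta}\right)\le h\!\left(\frac J{1+\gamma}\right). \tag{5}
$$

### A.1 The Decoder

The decoder is given differentiable maps $\Psi_t:\mathbb R^d\to\mathbb R^d$, numbers $\theta_t\ge0$ with $\sum_t\theta_t\le3$, and a point $v_0$. It also receives a string of real *symbols*, padded with zeros. It starts with $P_0=I$, and step $t$ is as follows.

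1. Let $K_t=D\Psi_t(v_t)$ and $\tilde K_t=K_t/(1+\theta_t)$. Form $P_t^+$ from $\tilde K_tP_t\tilde K_t^\top$ by raising every eigenvalue below 1 to 1.
2. By a fixed rule, choose an orthonormal eigenbasis of $P_t^+$. Let $u_1,\dots,u_{q_t}$ be its vectors with eigenvalue above 2, and let $\Pi_t$ project onto their orthogonal complement. Form $P_{t+1}$ from $P_t^+$ by resetting these $q_t$ eigenvalues to 1.
3. Read the next symbols $c_1,\dots,c_{q_t}$, and set $v_{t+1}=\Psi_t(v_t)+\sum_lc_lu_l$.

The quantities $v_t$, $K_t$, $\Pi_t$ and $q_t$ depend only on the symbols read before step $t$. Write
$$
\Phi_{s,t}=(\Pi_{t-1}K_{t-1})\cdots(\Pi_sK_s),\qquad \Phi_{t,t}=I.
$$

Let $(w_t)$ be a target sequence with $w_0=v_0$, and let $g>0$ be a spacing. We call the symbols *honest* if each $c_l$ is the multiple of $g$ nearest to $\langle u_l,\,w_{t+1}-\Psi_t(v_t)\rangle$. Put
$$
e_t=w_t-v_t,\qquad b_t=w_{t+1}-\Psi_t(v_t)-K_te_t .
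$$

**Lemma A.1.**

(a) For every string, $\sum_{s<t}q_s\le3\sum_{s<t}h(\tilde K_s)$.

(b) For every string, $\|\Phi_{s,t}\|\le29$ whenever $s\le t$.

(c) Suppose $g=r/(60N)$, and the symbols read before step $t$ are honest and at most $N$ in number. Then
$$
\|e_t\|\le\Big\|\sum_{s<t}\Phi_{s+1,t}\Pi_sb_s\Big\|+\frac r4 .
$$

*Proof.* By construction, $I\preceq P_t\preceq2I$.

(a) By (4),
$$
\log\det P_t^+=2h(\tilde K_tP_t^{1/2})\le2h(\tilde K_t)+\log\det P_t .
$$
The reset lowers the log-determinant by at least $q_t\log2$. Sum over the steps, and use $\log\det P_0=0\le\log\det P_t$ and $2/\log2<3$.

(b) Write $|x|_P=\|P^{-1/2}x\|$. Since $P_t^+\succeq\tilde K_tP_t\tilde K_t^\top$, we have $|\tilde K_tx|_{P_t^+}\le|x|_{P_t}$. The projection $\Pi_t$ commutes with $P_t^+$, and $P_{t+1}$ agrees with $P_t^+$ on its range. Hence
$$
|\Pi_tK_tx|_{P_{t+1}}\le(1+\theta_t)|x|_{P_t}.
$$
Multiply these inequalities, and use $\|x\|/\sqrt2\le|x|_{P_t}\le\|x\|$. This gives $\|\Phi_{s,t}\|\le\sqrt2e^3<29$.

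(c) Honest symbols give $e_{s+1}=\Pi_s(K_se_s+b_s)+o_s$, where the rounding error satisfies $\|o_s\|\le q_sg/2$. Unroll this recursion from $e_0=0$. By (b), the rounding errors contribute at most $29Ng/2\le r/4$. ∎

### A.2 Proof of Theorem 4.1

The gradient error is always at most $\sigma$, and the loss gap is at most $M$ when $M$ is given. Both claims are therefore trivial when $\varepsilon_t$ is at least an absolute constant. In particular, we may assume $L\tau\le k$.

**Parameters.** Fix $N\in\{1,\dots,k\}$. Let $d'=d$ in Case 1 and $d'=1$ in Case 2, and set
$$
\beta=11N\log k+\log\frac{8d'k^2(T+1)}{\delta}.
$$
Define
$$
\text{Case 1:}\quad\bar m=\min\Big\{k,\frac{k^2}{(20000\kappa)^2\beta}\Big\},
\qquad
\text{Case 2:}\quad\bar m=\min\Big\{k,\frac{k^2}{(20000\kappa)^2\beta},\frac k{480L\tau}\Big\}.
$$
If $\bar m<1$, skip this value of $N$. Otherwise put
$$
m=\lfloor\bar m\rfloor,\qquad r=\frac{58\sigma\tau}{k}\sqrt{2m\beta}.
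$$
Let $\lambda=6L\sqrt{\beta/m}$ in Case 1 and $\lambda=2L$ in Case 2. In both cases the choice of $m$ gives
$$
\frac{\lambda m\tau}{k}\le\frac1{240},\qquad \rho\tau r\le\frac1{240}. \tag{6}
$$

**Hiding one block.** Let $\mathcal I\subseteq\{1,\dots,k\}$ be one of the $k$ cyclic intervals of length $m$. Write $\xi_j=\nabla\mathcal L_{z_j}-\nabla\mathcal L$ and $\alpha_t=\sum_{j\in\mathcal I}a_{t,j}$. Then $\sum_t\alpha_t\le m\tau/k$. Run the decoder from $v_0=w_0$ with
$$
\Psi_t(w)=w-\sum_{j\notin\mathcal I}a_{t,j}\nabla\mathcal L_{z_j}(w)-\alpha_t\nabla\mathcal L(w),
\qquad \theta_t=\frac{2\eta_t}{\tau}+\lambda\alpha_t .
$$
By (6), $\sum_t\theta_t\le3$. The true run satisfies
$$
w_{t+1}=\Psi_t(w_t)-\sum_{j\in\mathcal I}a_{t,j}\xi_j(w_t). \tag{7}
$$

A *message* is a string of $N$ multiples of $g=r/(60N)$, each in $[-3kr,3kr]$. There are at most $(360Nk+1)^N\le k^{11N}$ messages.

**The good event.** Fix a message and condition on $(z_j)_{j\notin\mathcal I}$. All the decoder's quantities are now deterministic, while $(z_j)_{j\in\mathcal I}$ remain independent and uniform. For each $t$, the vectors
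$$
X_{j,t}=\sum_{s<t}a_{s,j}\,\Phi_{s+1,t}\Pi_s\,\xi_j(v_s),\qquad j\in\mathcal I,
$$
are independent and centered. By Lemma A.1(b), their norms are at most $29\sigma\tau/k$. Each of the following therefore fails with probability at most $2d'e^{-\beta}$:
$$
\Big\|\sum_{j\in\mathcal I}X_{j,t}\Big\|\le\frac r2,\qquad
\Big\|\frac1m\sum_{j\in\mathcal I}\xi_j(v_t)\Big\|\le\sigma\sqrt{\frac{2\beta}m}, \tag{8}
$$
$$
\Big\|\frac1m\sum_{j\in\mathcal I}D\xi_j(v_t)\Big\|\le\lambda,\qquad
\Big|\frac1m\sum_{j\in\mathcal I}(\mathcal L_{z_j}-\mathcal L)(v_t)\Big|\le M\sqrt{\frac{2\beta}m}. \tag{9}
$$
In Case 2 the Hessian bound holds deterministically. The last inequality is required only when $M$ is given.

By a union bound, (8) and (9) hold for all $N$, blocks, messages and $t\le T$ with probability at least $1-\delta$. We work on this event from now on. On it we also have
$$
\Big\|\sum_{j\in\mathcal I}a_{t,j}D\xi_j(v_t)\Big\|\le\lambda\alpha_t. \tag{10}
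$$
In Case 1 this follows from (9), because the coefficients are equal. In Case 2 it follows from $\|D\xi_j\|\le2L$.

**Some message tracks the run.** Fix $t$ with $3\mathcal H_t\le N$, and feed the decoder honest symbols for the true run. We prove the following by induction on $s\le t$:

> The symbols read before step $s$ form a prefix of a message, and $\|e_s\|\le r$.

This is clear for $s=0$. Suppose it holds up to some $s<t$. Padding the prefix with zeros gives a message with the same $v_i$, $K_i$ and $\Pi_i$ for all $i\le s$. Thus (10) holds at these times, and the first inequality of (8) holds at time $s+1$.

First we count the symbols. For $i\le s$, Eqs. (6) and (10) give
$$
\|K_i-J_i\|\le\lambda\alpha_i+\rho\eta_ir\le\lambda\alpha_i+\eta_i/\tau .
$$
By (5), $h(\tilde K_i)\le h\big(J_i/(1+\eta_i/\tau)\big)$. By Lemma A.1(a), steps $0,\dots,s$ read at most $3\mathcal H_{s+1}\le N$ symbols.

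Next we check their range. The map $\Psi_s$ is $(1+L\tau)$-Lipschitz. Using (7), $L\tau\le k$ and $\sigma\tau/k\le r$, we get
$$
\|w_{s+1}-\Psi_s(v_s)\|\le(1+L\tau)r+\frac{m\sigma\tau}k\le3kr .
$$
Since $3kr$ is a multiple of $g$, the new symbols lie in $[-3kr,3kr]$.

Finally we bound the error. For $i\le s$, expand the true update map (1) at $v_i$ and use (10). This gives
$$
b_i=-\sum_{j\in\mathcal I}a_{i,j}\xi_j(v_i)+R_i,\qquad
\|R_i\|\le\lambda\alpha_ir+\tfrac12\rho\eta_ir^2 .
$$
By (6), $\sum_{i\le s}\|R_i\|\le r/160$. Lemma A.1 and (8) now give
$$
\|e_{s+1}\|\le\Big\|\sum_{j\in\mathcal I}X_{j,s+1}\Big\|+\frac{29r}{160}+\frac r4\le r .
$$
This completes the induction.

**Bounding the error.** Each $D\xi_j$ is $2\rho$-Lipschitz. By (8) and (9), every $w$ within distance $r$ of $v_t$ satisfies
$$
\Big\|\frac1m\sum_{j\in\mathcal I}\xi_j(w)\Big\|\le\sigma\sqrt{\frac{2\beta}m}+\lambda r+\rho r^2\le3\sigma\sqrt{\frac\beta m}. \tag{11}
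$$
The last step holds because, by (6) and $m\le k$, both $\lambda r$ and $\rho r^2$ are at most $\frac{58}{240}\sigma\sqrt{2\beta/m}$.

In particular, (11) holds at $w_t$. Integrating it along the segment from $v_t$ to $w_t$ and using (9) also gives
$$
\Big|\frac1m\sum_{j\in\mathcal I}(\mathcal L_{z_j}-\mathcal L)(w_t)\Big|\le M\sqrt{\frac{2\beta}m}+\frac{250\sigma^2\tau\beta}k. \tag{12}
$$
The mean over $S$ is the average of the means over the $k$ cyclic blocks. Hence (11) and (12) bound the gradient error and the loss gap of $S$ at $w_t$.

Given $t$, choose $N=\max\{1,\lceil3\mathcal H_t\rceil\}$. If $N>k$, then $\varepsilon_t\ge c$ and the claims are trivial. Otherwise $\beta\le CB_t$ and $\sqrt{\beta/\bar m}\le C\varepsilon_t$. If $\bar m<1$, this again gives $\varepsilon_t\ge c$. If $\bar m\ge1$, then $m\ge\bar m/2$, and (11) and (12) prove the theorem. ∎

### A.3 Proof of Corollary 4.2

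At most $T$ subsets are drawn. For each one, condition on the past and apply Case 1 of Theorem 4.1 to $T_0$ steps on that subset, with failure probability $\delta/T$. Whenever Algorithm 1 uses a gradient, the expansion accumulated on the current subset is at most $H$. By the choice of $k$, with probability at least $1-\delta$ every gradient it uses has error at most $\epsilon$.

On this event, $L$-smoothness gives
$$
\mathcal L(w_{t+1})\le\mathcal L(w_t)-\frac{\|\nabla\mathcal L(w_t)\|^2}{2L}+\frac{\epsilon^2}{2L}.
$$
Summing over $t$ proves the convergence bound. Every subset except possibly the last is used for $T_0$ steps or accumulates expansion above $H$. This proves the bound on their number. ∎

### A.4 Proof of Theorem 4.3

The full-data iterates do not depend on $S$. By the two concentration inequalities and the choice of $k$, with probability at least $1-\delta$ we have, for all $t<T$,
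$$
\|\nabla\mathcal L_S(w_t)-\nabla\mathcal L(w_t)\|\le\frac r{120\tau},\qquad
\|\nabla^2\mathcal L_S(w_t)-\nabla^2\mathcal L(w_t)\|\le\frac1\tau .
$$
Let $N=\max\{1,\lceil3\mathcal H\rceil\}$ and $g=r/(60N)$. Run the decoder from $w_0$ with $\Psi_t(w)=w-\eta_t\nabla\mathcal L_S(w)$ and $\theta_t=3\eta_t/\tau$. The hint consists of $N$ and the honest symbols for $(w_t)$.

Suppose $\|e_i\|\le r$ for all $i\le s$. Then
$$
\|K_i-J_i\|\le\eta_i(1/\tau+\rho r)\le2\eta_i/\tau .
$$
By (5) and Lemma A.1(a), at most $N$ symbols are read through step $s$. Taylor's theorem gives
$$
\|b_i\|\le\eta_i\Big(\frac{\rho r^2}2+\frac r{120\tau}\Big)\le\frac{\eta_ir}{60\tau}.
$$
By Lemma A.1(b) and (c), $\|e_{s+1}\|\le29r/60+r/4\le r$. The tracking claim follows by induction.

Finally, $\|w_{s+1}-\Psi_s(v_s)\|\le(2+L\tau)r$. Each symbol therefore takes one of $O(N(1+L\tau))$ values, which gives the stated length. ∎

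### A.5 Proof of Theorem 5.1

**An amplifier.** Let $T=1+\lceil\log_{3/2}(8k^2)\rceil$. For $|a|\le1$, consider the recursion
$$
x_{t+1}=x_t+\sin x_t+a,\qquad x_0=0.
$$
Suppose $a>0$. The update map is nondecreasing and sends $[0,3\pi/2]$ into itself, so the sequence is nondecreasing and stays in this interval. We have $x_1=a$, and $x_{t+1}\ge\frac32x_t$ while $x_t\le\pi/2$. The sequence is odd in $a$. Therefore
$$
|a|\ge\frac1{4k^2}\quad\Longrightarrow\quad\operatorname{sign}(a)\,x_T\in[\pi/2,\,3\pi/2]. \tag{13}
$$

**The losses.** Fix a smooth function $\chi$ that is 0 on $(-\infty,-1]$ and 1 on $[0,\infty)$. Fix a smooth, odd, nondecreasing $\phi$ with $\phi(s)=s$ on $[0,1/2]$ and $\phi(s)=1$ for $s\ge3/2$. Let $\zeta_i,\omega_i\in\mathbb R^{D'}$ have norm at most 1. For $w=(x,u,y)\in\mathbb R^{D'}\times\mathbb R\times\mathbb R$, define
$$
\mathcal L_i(w)=\sum_{l=1}^{D'}\cos x_l-\langle\zeta_i,x\rangle-u+c_0\,\chi(u-T)\,\sin(y)\,\phi(\langle\omega_i,x\rangle).
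$$
For a small absolute constant $c_0>0$, Assumption 3.1 holds with $\sigma,L,\rho\le2$.

Run GD with step size 1 from 0 on any weighting $p$. For $t<T$ we have $u_t=t$, so the last term and all its derivatives vanish at $w_t$. Hence $y_T=0$ and $u_T=T$, and coordinate $l$ of $x$ follows the amplifier with $a=\sum_ip_i\zeta_{i,l}$.

The Jacobians are diagonal, with entries $1+\cos x_{t,l}$ and two entries equal to 1. Thus $\mathcal H_T\le D'T\log2$ for every run. At the final point,
$$
\partial_y\mathcal L_i(w_T)=c_0\,\phi(\langle\omega_i,x_T\rangle). \tag{14}
$$

**Case 1.** Take $D'=D$, with one example for each $z\in\{\pm1\}^D$. Put
$$
\zeta_z=\frac z{\sqrt D},\qquad \omega_z=\frac z{R\sqrt D},\qquad R=10+10\sqrt{2\log(200k)}.
$$
The full-data average of (14) is zero, since $\phi$ is odd.

Let $\bar z$ be the mean of the sampled vectors $z_1,\dots,z_k$. Each nonzero coordinate of $\bar z/\sqrt D$ has magnitude at least $1/k^2$. By (13), $\langle\bar z,x_T\rangle\ge\|\bar z\|_1$.

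Fix $j$. The variables $z_{j,l}x_{T,l}$ are independent over $l$ and bounded by 5. By symmetry in $j$, each has mean $\mathbb E[\bar z_lx_{T,l}]\in[0,5/\sqrt k]$. Apply Hoeffding's inequality and a union bound over $j$, and use $D\le k$. With probability at least $0.99$, we get $|\langle\omega_{z_j},x_T\rangle|\le1/2$ for all $j$. On this event $\phi$ acts linearly, so the subset average of (14) is at least $c_0\|\bar z\|_1/(R\sqrt D)$.

We have $\mathbb E\bar z_l^2=1/k$ and $\mathbb E\bar z_l^4\le3/k^2$. Hence $\mathbb E\|\bar z\|_1\ge D/\sqrt{3k}$ and $\mathbb E\|\bar z\|_1^2\le D^2/k$. By the Paley–Zygmund inequality, $\|\bar z\|_1\ge D/(2\sqrt{3k})$ with probability at least $1/12$. Both events hold with probability at least $1/12-1/100>1/15$, which proves the claim.

**Case 2.** Take $D'=n=4k$. Let $\omega_i$ be the $i$-th standard basis vector, and let $\zeta_i=\omega_i-\mathbf 1/n$. Coordinate $i$ follows the amplifier with $a=p_i-1/n$. By (13), $\phi(x_{T,i})=-1$ if $p_i=0$, and $\phi(x_{T,i})=1$ if $p_i\ge2/n$.

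The examples with $0<p_i<2/n$ have total weight at most $2k/n=1/2$, so $\sum_ip_i\phi(x_{T,i})\ge0$. At least $3k$ examples have weight zero, so $\frac1n\sum_i\phi(x_{T,i})\le-1/2$. By (14), the gradient error is at least $c_0/2$. Replicating every example equally makes $n$ arbitrarily large without changing the argument.

**Case 3.** Take $D'=D$, $n=2k$ and all $\omega_i=0$. Let $\zeta_1=z/\sqrt D$ for a uniform $z\in\{\pm1\}^D$, and let $\zeta_i=0$ for $i>1$. By (13), the full-data endpoints for different $z$ are at least $\pi$ apart.

With probability $(1-1/2k)^k\ge1/2$, the subset misses example 1 and carries no information about $z$. Given such a subset and its own random coins, the procedure has at most $2^{D-1}$ possible outputs. Each is within distance 1 of at most one of the $2^D$ endpoints. The failure probability is therefore at least $1/4$ on average over $z$, and hence for some $z$. ∎
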